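# Random Restarts for Balanced Graph Cuts – Lower Bounds and the Role of the Proximal Term in the RatioDCA-prox

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RatioDCA-prox leaves open the choice of the extension of the balancing function and of the weight of the proximal term, and in experiments both choices have had little effect on the best cut found. We show that on planted partition graphs they decide between $O(1)$ and $\exp(n^{\Omega(1)})$ random restarts. With the extension used in earlier work the method keeps its random initial partition, and with the Lovász extension but no proximal term it cuts off a vanishing fraction of the vertices. With the Lovász extension and a suitably scaled proximal term it finds the optimal cut with constant probability in $O(\log n)$ steps.

## 1 Introduction

Spectral clustering relaxes a balanced graph cut to a linear eigenproblem, and can lose a polynomial factor in doing so [9, 10]. Relaxations based on the total variation are exact [12, 13, 20]. For a graph with $n$ vertices and weights $w_{ij}$ they apply in particular to the ratio cut problem

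$$\min_{\emptyset\neq C\subsetneq V}\ \frac{\sum_{i\in C,\,j\notin C}w_{ij}}{|C|\,|\overline C|}.$$

The relaxed problem is nonconvex, so in practice a descent method is run from many random starts.

Jost, Setzer and Hein [15] unified the descent methods of [4, 5] and [12, 13] in one family, the RatioDCA-prox. They proved that the Lovász extension is the largest admissible convex extension of the balancing function. They also proved that, for a smooth constraint, the proximal term does not change the points at which the method can stop. In their experiments the Lovász extension gave slightly better cuts, and the proximal term had no clear effect, in agreement with [5]. This raises two questions. Does the equivalence of the stopping points extend to the quality of the cuts actually found? And is the maximal extension enough to find an obvious cluster structure?

Examples in which methods of this type stop at poor points are known [7, 19], but they do not determine how likely such points are to be reached. Random starts on planted partitions have been analyzed for other heuristics, such as the Louvain method [6] and mean field inference [18]. The latter work is closest in spirit, since one variant succeeds from a constant fraction of the starts while another fails. Total variation minimization has been studied on this model in the convex setting with given labels [16]. We know of no such analysis for a member of the RatioDCA-prox family.

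We answer both questions in the negative. Section 2 introduces the model and states the result. Section 3 proves the lower bounds: without the Lovász extension, or without the proximal term, even $\exp(n^{\Omega(1)})$ restarts can miss the optimum by a polynomial factor. Section 4 shows that the two ingredients together find the optimum on the same graphs. That proof follows an unstable mode by means of an approximate solution, an idea from the theory of nonlinear instability [8, 11]. Section 5 relates the results to the experiments of [15] and states their limits.

## 2 Exact Relaxations of the Ratio Cut on Planted Partitions

### 2.1 The model and the two extensions

Let $n$ be even, let $B\subset V$ with $|B|=n/2$, and put $b=\mathbf 1_B-\mathbf 1_{\overline B}$. Edges of weight one appear independently, with probability $p$ inside $B$ and inside $\overline B$, and with probability $q<p$ between them. We fix $p\in(0,1)$ and put

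$$\kappa=\frac{2q}{p+q},\qquad \theta=1-\kappa,\qquad a_{ij}=\frac{2w_{ij}}{p+q}=1+\theta b_ib_j+e_{ij}\quad(i\ne j).$$

The $e_{ij}$, $i<j$, are independent, centered and bounded by $2/p$. We set $e_{ii}=0$ and $a_{ii}=1+\theta$, which affects no cut.

We use the normalized inner product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$, also for subgradients, and its norm $\|\cdot\|$. Throughout, $n$ is large and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$. For vectors, $u=v+O(t)$ means $\|u-v\|=O(t)$.

For sets, let $\sigma(X)=|X|/n$, $d(X)=\langle b,\mathbf 1_X\rangle$ and $a(X,Y)=n^{-2}\sum_{i\in X,j\in Y}a_{ij}$, and define $e(X,Y)$ likewise. Then

$$a(X,Y)=\sigma(X)\sigma(Y)+\theta d(X)d(Y)+e(X,Y)\ \ge\ \kappa\sigma(X)\sigma(Y)+e(X,Y).\tag{1}$$

The ratio cut is $\operatorname{RCut}=\hat R/\hat S$, where $\hat R(C)=a(C,\overline C)$ and $\hat S(C)=\sigma(C)\sigma(\overline C)$. Consider

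$$R(f)=\frac1{n^2}\sum_{i<j}a_{ij}|f_i-f_j|,\quad S_L(f)=\frac1{n^2}\sum_{i<j}|f_i-f_j|,\quad S_M(f)=\frac1{2n}\sum_i|f_i-\operatorname{mean}f|.$$

Here $S_L$ is the Lovász extension of $\hat S$, and $S_M$ is the extension used in [4, 13]. For either choice of $S$, the minimum of $F=R/S$ equals the minimum of $\operatorname{RCut}$ [15, Theorem 1].

The *level sets* of $f$ are the sets $\{f>t\}$, $t\in\mathbb R$. Those different from $\emptyset$ and $V$ are its *threshold cuts*. With $\operatorname{sign}(0)=0$, the vectors

$$s(f)_i=\frac1n\sum_j\operatorname{sign}(f_i-f_j),\qquad z(f)_i=\frac1n\sum_ja_{ij}\operatorname{sign}(f_i-f_j)$$

belong to $\partial S_L(f)$ and $\partial R(f)$, respectively. The general element $\zeta$ of $\partial R(f)$ is obtained by replacing the signs at ties by antisymmetric values in $[-1,1]$. It has mean zero and satisfies $\langle\zeta,u\rangle\le R(u)$ for all $u$. Equality holds for $u=f$ and for the indicators of the level sets of $f$.

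### 2.2 The algorithm and the main result

We take the constraint function $\|\cdot\|^2$ and write the proximal weight of [15] as $c^k\lambda^k/2$, where $\lambda^k=F(f^k)$. The inner problem then minimizes $R(u)-\langle y^k,u\rangle$ over $\|u\|\le1$, and the iteration reads

$$y^k=\lambda^k(s^k+c^kf^k),\quad s^k\in\partial S(f^k),\qquad h^k=\operatorname{prox}(y^k),\qquad f^{k+1}=h^k/\|h^k\|.\tag{2}$$

Here $h=\operatorname{prox}(y)$ is defined by $y-h\in\partial R(h)$, and $\operatorname{prox}$ is nonexpansive. If $h^k=0$, we put $f^{k+1}=f^k$. A terminated run is continued by repeating its last step. The choice $c^k=0$ gives the RatioDCA, and rescaling the weights does not change the iterates. By [15, Proposition 1], $\lambda^k$ decreases strictly until termination.

For the *random start*, let the $x_i$ be independent and uniform on $[-1,1]$, and put

$$g^0=x-\operatorname{mean}(x)\mathbf 1,\qquad f^0=g^0/\|g^0\|,\qquad r=s(f^0).$$

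Thus $r$ is a uniformly random permutation of $(-1+\frac1n,-1+\frac3n,\dots,1-\frac1n)$. All $f^k$ and $h^k$ have mean zero, and $y^k-h^k\in\partial R(f^{k+1})$. Therefore

$$\langle y^k,u\rangle-R(u)\le\|h^k\|\,\|u\|\quad\text{for all }u,\tag{3}$$

$$\hat R(C)\le\langle y^k,\mathbf 1_C\rangle\quad\text{for all level sets }C\text{ of }f^{k+1}.\tag{4}$$

**Theorem 1.** *For every $p\in(0,1)$ there are $c_*,\pi_*>0$ such that the following holds whenever $n^{-1/20}\le\kappa\le c\le c_*$. With probability $1-o(1)$, the graph has $(B,\overline B)$ as its unique optimal partition, $\operatorname{RCut}(B)=(1+o(1))\kappa$, and the graph has the three properties below, in which probabilities refer to the random start.*

1. *Let $S=S_M$ and let $c^k\ge0$ be arbitrary. With probability at least $1-\exp(-n^{1/30})$, all iterates have the same signs as $f^0$, and all their threshold cuts have $\operatorname{RCut}\ge\frac23-o(1)$.*
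2. *Let $S=S_L$, $s^k=s(f^k)$ and $0\le c^k\le1/n$. With probability at least $1-\exp(-n^{1/30})$, all threshold cuts of all iterates have $\operatorname{RCut}\ge1-o(1)$, and every $f^k$ with $k\ge2$ is constant outside a fixed set of $O(n^{0.94})$ vertices.*
3. *Let $S=S_L$ and $c^k=c$. With probability at least $\pi_*$, for every choice of subgradients, $f^k=\pm b$ for all $k\ge4+3\log n/\log(1/c)$.*

For $\kappa=c=n^{-1/20}$, the first two methods need at least $\exp(n^{1/30})$ restarts on average to come within a factor $n^{1/20}/2$ of the optimum. The third finds the optimum with $O(1)$ restarts of 64 steps each.

### 2.3 Properties of the graph and of the inner problem

From now on $\kappa\ge n^{-1/20}$. Put $\eta=n^{-12/25}$ and $A=\{f^0>0\}$, and let $\mathcal P$ consist of the level sets of $f^0$ and their complements.

**Lemma 1.** *With probability $1-\exp(-\Omega(n\eta^2))$ over the graph and the start, the following event $\mathcal E$ holds:*

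- *$|e(X,Y)|\le\eta\sqrt{\sigma(X)\sigma(Y)}$ for all $X,Y\subset V$;*
- *$|\frac1n\sum_{j\in Z}e_{ij}|\le\eta$ for all $i$ and all $Z\in\mathcal P\cup\{B,\overline B\}$;*
- *$|d(P)|\le\eta$ and $|e(P,\overline P)|\le\eta^2$ for all $P\in\mathcal P$;*
- *$|\sigma(A)-\frac12|\le\eta$ and $S_L(x)\ge\frac14$.*

*Proof.* A symmetric matrix with independent, centered, bounded entries on and above the diagonal has operator norm $O(\sqrt n+t)$ with probability at least $1-4e^{-t^2}$ [21, Corollary 4.4.8]. This gives the first claim. The others follow from a union bound and Hoeffding's inequalities for independent sums, for sampling without replacement and for U-statistics [14]. Here we use that $\mathcal P$ has $O(n)$ members and is independent of the graph, and that $\mathbb E\,S_L(x)\to\frac13$. ∎

Let $Z\in\mathcal P\cup\{B,\overline B\}$ and $T\subset Z$. Since $e(T,Z\setminus T)=e(T,Z)-e(T,T)$, on $\mathcal E$ we have

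$$|e(T,Z\setminus T)|\le2\eta\min\{\sigma(T),\sigma(Z\setminus T)\}.\tag{5}$$

Taking $Z=V$ and using $|d(C)|\le\min\{\sigma(C),\sigma(\overline C)\}\le2\hat S(C)$ gives

$$\Big|\operatorname{RCut}(C)-1+\theta\frac{d(C)^2}{\hat S(C)}\Big|\le4\eta,\qquad \operatorname{RCut}(C)\ge\max\{\kappa,\,1-4\hat S(C)\}-4\eta.\tag{6}$$

In particular $|\operatorname{RCut}(B)-\kappa|\le4\eta$, and all $\lambda^k$ are positive.

The next lemma says that the inner problem flattens its input on well connected sets. For $Z\subset V$ let $\operatorname{osc}_Zf=\max_Zf-\min_Zf$ and

$$\phi_Z=\min_{T\subset Z,\ 0<|T|\le|Z|/2}\frac{a(T,Z\setminus T)}{\sigma(T)},\qquad \psi_Z=\max_{i\in Z}\frac1n\sum_{j\notin Z}a_{ij}.$$

**Lemma 2.** *If $h=\operatorname{prox}(y)$, then $\operatorname{osc}_Zh\le\max\{0,\ \operatorname{osc}_Zy-\phi_Z+2\psi_Z\}$.*

*Proof.* Suppose $h$ is not constant on $Z$. Let $T$ and $T'$ be the subsets of $Z$ on which it is maximal and minimal. Averaging $y-h\in\partial R(h)$ over these sets gives

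$$\max_Zh\le\max_Zy-\frac{a(T,Z\setminus T)}{\sigma(T)}+\psi_Z,\qquad \min_Zh\ge\min_Zy+\frac{a(T',Z\setminus T')}{\sigma(T')}-\psi_Z.$$

One of $T,T'$ has at most $|Z|/2$ elements, and the claim follows by subtraction. ∎

## 3 Lower Bounds on the Number of Random Restarts

### 3.1 The extension $S_M$ with an arbitrary proximal term

We show that the random partition $(A,\overline A)$ gives a nonlinear eigenvector and that its orthant cannot be left. The first property says that the flow-based method of [1] cannot improve $A$.

**Proposition 1.** *On $\mathcal E$, the conclusions of part 1 of Theorem 1 hold.*

*Proof.* Let $u=\mathbf 1_A-\sigma(A)\mathbf 1$ and $\lambda_A=\operatorname{RCut}(A)=1+O(\eta)$. The submodular function

$$\Psi(C)=\hat R(C)-\lambda_A\langle u,\mathbf 1_C\rangle$$

vanishes at $\emptyset$, $A$ and $V$. For $T\subset A$ we have $\Psi(T)=a(T,A\setminus T)+\chi(T)$, where

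$$\chi(T)=(1-\lambda_A)\sigma(T)\sigma(\overline A)+\theta d(T)d(\overline A)+e(T,\overline A)=O(\eta\,\sigma(T)).$$

The function $\chi$ is additive and $\chi(A)=0$, so $\chi(T)=-\chi(A\setminus T)$. With (1) and (5) we obtain

$$\Psi(T)\ge\big(\kappa\sigma(A)/2-O(\eta)\big)\min\{\sigma(T),\sigma(A\setminus T)\}.$$

Thus $\Psi(T)>0$ for $\emptyset\ne T\subsetneq A$. Passing to complements gives $\Psi(C)>0$ for $A\subsetneq C\subsetneq V$. By submodularity, $\Psi(C)\ge\Psi(C\cap A)+\Psi(C\cup A)\ge0$ for every $C$. Hence $\lambda_Au\in\partial R(u)$.

Suppose $f^k$ is positive on $A$ and negative on $\overline A$. Then $\partial S_M(f^k)=\{u\}$. If $f^k$ is a multiple of $u$, then $h^k=\lambda_Ac^kf^k$ and $f^{k+1}=f^k$. Otherwise

$$R(f^k)-\lambda_AS_M(f^k)=\int\Psi(\{f^k>t\})\,dt>0,$$

so $\lambda^k>\lambda_A$, and $y^k>\lambda_Au$ on $A$. If $T=\{i\in A:h^k_i\le0\}$ were nonempty, we would get the contradiction

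$$\lambda_A\langle u,\mathbf 1_T\rangle<\langle y^k-h^k,\mathbf 1_T\rangle\le a(T,\overline A)-a(T,A\setminus T)=\hat R(A)-\hat R(A\setminus T)\le\lambda_A\langle u,\mathbf 1_T\rangle.$$

So $h^k>0$ on $A$, and by symmetry $h^k<0$ on $\overline A$. The signs therefore never change.

It follows that every threshold cut has a side $C$ contained in $A$ or in $\overline A$. Then $|d(C)|\le\min\{\sigma(C),\frac12-\sigma(C)+2\eta\}$, which gives $d(C)^2/\hat S(C)\le\frac13+O(\eta)$. Now apply (6). ∎

**Remark 1.** The proof only needs $\kappa/\eta$ to exceed a large constant. Choosing $\eta$ proportional to $\kappa$ extends it to all $\kappa\gg\sqrt{\log n/n}$, with exceptional probability $\exp(-\Omega(\kappa^2n))$.

The same argument applies to the ratio Cheeger cut treated in [5, 12], with $A$ the upper half of $f^0$. Indeed, $\frac1{2n}\sum_i|f_i-\operatorname{median}f|$ has gradient $u$ whenever $\min_Af>\max_{\overline A}f$, and $\operatorname{prox}$ commutes with adding constants. So the upper half of the iterates never changes.

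### 3.2 The Lovász extension without a proximal term

Here the cause of failure is different. A few vertices of low degree lower the ratio slightly in the first step. The planted partition is not yet visible enough for a large set to match this ratio, so the second step leaves only small sets.

Call $f$ *$\beta$-neutral* if $\|z(f)-s(f)\|_\infty\le\beta$ and $|\hat R(P)-\hat S(P)|\le\beta^2$ for all level sets $P$ of $f$. Let $\Delta_f(C)$ be the minimum of $\sigma(C\triangle P)$ over these level sets.

**Lemma 3.** *Assume $\mathcal E$. If $\Delta_{f^0}(C)\le\Delta$ for all level sets $C$ of $f$, then $f$ is $O(\Delta+\eta)$-neutral.*

*Proof.* For $P\in\mathcal P$ we have $|\frac1n\sum_{j\in P}(a_{ij}-1)|\le2\eta$ for all $i$, and $|\hat R(P)-\hat S(P)|\le2\eta^2$. The sets $\{f<f_i\}$ and $\{f>f_i\}$ are within $\Delta$ of members of $\mathcal P$. Hence $z(f)_i-s(f)_i=O(\Delta+\eta)$.

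For a level set $C$ of $f$, write $\mathbf 1_C=\mathbf 1_P+v$ with $P\in\mathcal P$ and $\frac1n\sum_i|v_i|\le\Delta$. Then

$$\hat R(C)-\hat S(C)=\frac1{n^2}\sum_{i,j}(a_{ij}-1)(\mathbf 1_P+v)_i(\mathbf 1_{\overline P}-v)_j=O(\eta^2+\eta\Delta+\Delta^2).\qquad∎$$

**Lemma 4.** *Assume $\mathcal E$, and let $f$ be $\beta$-neutral with $\beta\ge\eta$. For every $C\subset V$, with $\Delta=\Delta_f(C)$,*

$$\hat R(C)-\langle s(f),\mathbf 1_C\rangle\ \ge\ \kappa\Delta^2/4-2\beta\Delta-\beta^2\ \ge\ -5\beta^2/\kappa.$$

*Proof.* Comparison with a nearest level set gives $\langle z(f)-s(f),\mathbf 1_C\rangle\ge-\beta^2-\beta\Delta$.

Let $t$ be the smallest value of $f$ with $|C\cap\{f\le t\}|\ge|\{f>t\}\setminus C|$. Put $X=C\cap\{f\le t\}$ and $Y=\{f\ge t\}\setminus C$. Then $|C\triangle\{f>t\}|\le2|X|$, and the minimality of $t$ gives $|C\triangle\{f\ge t\}|\le2|Y|$. So we can choose $X'\subset X$ and $Y'\subset Y$ with $\lceil n\Delta/2\rceil\le n\Delta$ elements each. By (1),

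$$\hat R(C)-\langle z(f),\mathbf 1_C\rangle=\frac1{n^2}\sum_{i\in C,\,j\notin C}a_{ij}\big(1-\operatorname{sign}(f_i-f_j)\big)\ge a(X',Y')\ge\kappa\Delta^2/4-\eta\Delta.$$

Adding the two bounds proves the first inequality. Minimizing over $\Delta$ proves the second. ∎

On $\mathcal E$, integrating $|\hat R-\hat S|\le2\eta^2$ over the level sets of $x$ shows that $\lambda^0=1+O(\eta^2)$. The first step gains much more than $\eta^2$.

**Lemma 5.** *Let $S=S_L$ and $c^0\le1/n$. Outside an event of probability $\exp(-\Omega(\sqrt n))$, the event $\mathcal E$ implies $\lambda^1\le1-\Omega(n^{-3/4})$.*

*Proof.* Let $U$ consist of the $\lfloor\sqrt n\rfloor$ vertices with the largest values of $f^0$, and let

$$T=\Big\{i\in U:\ \frac1n\sum_{j\notin U}a_{ij}\le1-(4+2/p)n^{-1/2}\Big\}.$$

Given the start, these sums are independent, with mean at most $1$ and variance $\Omega(1/n)$. By the central limit theorem each $i\in U$ lies in $T$ with probability $\Omega(1)$. So $\sigma(T)=\Omega(n^{-1/2})$ outside an event of the stated probability.

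We have $\hat R(T)\le\sigma(T)(1-4n^{-1/2})$. On $U$ we have $r_i\ge1-2n^{-1/2}$ and $f^0_i>0$, so $\langle y^0,\mathbf 1_T\rangle\ge\sigma(T)(1-3n^{-1/2})$. By (3),

$$\|h^0\|\ge\sqrt{\sigma(T)/n}=\Omega(n^{-3/4}).$$

Finally,

$$R(h^0)=\langle y^0-h^0,h^0\rangle\le\lambda^0S_L(h^0)-\|h^0\|\big(\|h^0\|-\lambda^0c^0\big).$$

Since $S_L(h^0)\le\|h^0\|$, this gives $\lambda^1\le\lambda^0-\|h^0\|+\lambda^0c^0$. ∎

**Proposition 2.** *On $\mathcal E$ and outside the exceptional event of Lemma 5, the conclusions of part 2 of Theorem 1 hold.*

*Proof.* By Lemma 3, $f^0$ is $O(\eta)$-neutral. By (4), each level set $C$ of $f^1$ satisfies $\hat R(C)-\langle r,\mathbf 1_C\rangle\le O(\eta^2)$. Lemma 4 yields $\Delta_{f^0}(C)=O(\eta/\kappa)$. Hence $f^0$ and $f^1$ are both $\beta$-neutral for some $\beta=O(\eta/\kappa)$. Their threshold cuts have $\operatorname{RCut}\ge1-o(1)$, by neutrality if $\hat S(C)\ge\beta$ and by (6) otherwise.

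Let $C$ be a threshold cut of $f^2$. By (4) and Lemma 4 applied to $f^1$,

$$\hat R(C)\le\lambda^1\big(\langle s(f^1),\mathbf 1_C\rangle+1/n\big)\le\lambda^1\hat R(C)+O(\eta^2/\kappa^3).$$

Lemma 5 now gives $\hat R(C)=O(\delta)$, where

$$\delta=n^{3/4}\eta^2\kappa^{-3}=n^{-0.21}\kappa^{-3}\le\min\{n^{-0.01}\kappa,\ n^{-0.06}\}.$$

The lower bound $\kappa-4\eta$ in (6) shows that $\hat S(C)=o(1)$. The other lower bound then shows that $\hat S(C)=O(\delta)$. The level sets form a chain from $\emptyset$ to $V$, so $f^2$ is constant on a set $Z$ with $\sigma(\overline Z)=O(\delta)$.

For this set, $\psi_Z=O(\delta)=o(\kappa)$, and (6) gives $\phi_Z\ge\kappa/2-2\eta-\psi_Z>2\psi_Z$. If $f^k$ is constant on $Z$, then so are $s(f^k)$ and $y^k$, and by Lemma 2 so is $f^{k+1}$. Thus all threshold cuts with $k\ge2$ have $\hat S=O(\delta)$, and (6) applies. ∎

The conclusions of Propositions 1 and 2 fail with joint probability $\exp(-\Omega(n^{1/25}))$. Markov's inequality, applied to the failure probability given the graph, proves parts 1 and 2 of Theorem 1.

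## 4 The Lovász Extension with a Proximal Term – Recovery of the Planted Partition

The proximal term prevents the collapse of Section 3.2. The chance correlation of order $n^{-1/2}$ between the start and $b$ is then multiplied by a fixed factor in each step, until the two blocks separate.

Throughout this section $S=S_L$ and $c^k=c$. We choose $\varepsilon$ small in terms of $p$, then $K\ge1$ large, and finally $c_*$ small. Constants in $O_K(\cdot)$ may also depend on $K$, and $\tilde O(\cdot)$ in addition hides powers of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Products of vectors, and functions applied to vectors, are taken entrywise.

### 4.1 Good starts

Write $g^0=Q(r)$, where $Q$ is an increasing function on the entries of $r$. It depends only on the order statistics of $x$, so it is independent of $r$. Bernstein's inequality for the number of $x_i$ in an interval shows that w.o.p., for all entries $t,t'$,

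$$Q(t)=t+\tilde O(n^{-1/2}),\qquad Q(t)-Q(t')=t-t'+\tilde O\big(\sqrt{|t-t'|/n}\big).\tag{7}$$

We fix such a $Q$ and put

$$g^k=\|g^0\|f^k,\qquad\gamma=\frac{c}{\|g^0\|},\qquad\Lambda=\frac{1+\gamma}{\kappa+\gamma},\qquad m_k=\Lambda^kn^{-1/2}.$$

Then $y^k=\lambda^k(s^k+\gamma g^k)$. Since $\|g^0\|\to1/\sqrt3$, we have $\kappa\le c\le\gamma\le2c$ and $\frac1{2\gamma}\le\Lambda\le\frac2\gamma$. So $\Lambda\le2n^{1/20}$, and $\Lambda$ exceeds any given constant if $c_*$ is small.

Choose $\nu\in\{1,\varepsilon^{-3}\}$ such that

$$\text{no }\mu_k:=\nu m_k\text{ lies in }(\varepsilon^2,1/\varepsilon).\tag{8}$$

If $\nu=1$ fails, then $\nu=\varepsilon^{-3}$ works, provided $\Lambda\ge\varepsilon^{-6}$.

The initial correlation is described by

$$D(t)=n^{-1/2}\sum_jb_j\operatorname{sign}(r_j-t),\qquad t\in\{-1,-1+\tfrac2n,\dots,1\}.$$

We interpolate $D$ linearly and extend it by zero outside $[-1,1]$. The formula remains valid at $t=r_i$. With $B_+=B$ and $B_-=\overline B$, for $|t|\le1$,

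$$M_\pm(t):=\tfrac1n\#\{j\in B_\pm:r_j\le t\}=\tfrac14\big(1+t\mp n^{-1/2}D(t)\big)+O(1/n).\tag{9}$$

**Lemma 6.** *There are $K$ and $\pi_*>0$, depending only on $\varepsilon$, such that with probability at least $2\pi_*$,*

$$\|D(r)-\nu\mathbf 1\|\le\varepsilon\quad\text{and}\quad|D(t)-D(t')|\le K|t-t'|^{2/5}\ \text{ for all }t,t'.\tag{10}$$

*Proof.* By the invariance principle for sampling without replacement [3, Theorem 24.1], the process $t\mapsto D(2t-1)/2$ converges in distribution in $C[0,1]$ to a Brownian bridge. The bridge gives positive probability to every uniform neighborhood of a continuous function vanishing at the endpoints. Such functions approximate constants in $L^2$. So for some $\pi_*>0$ the first condition has probability at least $3\pi_*$, for both values of $\nu$.

Hoeffding's inequality gives $\mathbb E|D(t)-D(t')|^{12}=O(|t-t'|^6)$ uniformly in $n$. Since $2/5<5/12$, Kolmogorov's continuity criterion shows that the second condition fails with probability at most $\pi_*$ when $K$ is large. ∎

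We now fix $r$ satisfying (10), so that $|D|\le K$. Only the graph remains random.

### 4.2 Approximate trajectories

A *rank vector* $\rho$ is a permutation of $r$. It is *ordered like* $v$ if $v_i>v_j$ implies $\rho_i>\rho_j$. Since $s(\rho)=\rho$, the vector $N(\rho):=z(\rho)-\rho$ has entries

$$N(\rho)_i=\frac{\theta b_i}{n}\sum_jb_j\operatorname{sign}(\rho_i-\rho_j)+\xi(\rho)_i,\qquad\xi(\rho)_i=\frac1n\sum_je_{ij}\operatorname{sign}(\rho_i-\rho_j).\tag{11}$$

The following lemma lets us compare the iterates with any sequence of rank vectors.

**Lemma 7.** *Assume $\mathcal E$. For all rank vectors $\rho,\rho'$ and every choice of $s^k$,*

$$\|y^k-\gamma Q(\rho)-\rho\|=O\big(\|g^k-Q(\rho)\|+|\langle N(\rho),Q(\rho)\rangle|\big)+\tilde O(1/n),\tag{12}$$

$$\|g^{k+1}-Q(\rho')\|\le4\Lambda\,\|y^k-\gamma Q(\rho')-z(\rho')\|.\tag{13}$$

*Proof.* Let $E=\|g^k-Q(\rho)\|$. The set $\partial S_L(g^k)$ is the convex hull of the rank vectors $\pi$ ordered like $g^k$ [2]. For such a $\pi$, the vector $Q(\pi)$ is a permutation of $g^0$ nearest to $g^k$. Hence $\|Q(\pi)-Q(\rho)\|\le2E$. By (7), $|t-t'|\le2|Q(t)-Q(t')|+\tilde O(1/n)$, and so $\|s^k-\rho\|\le4E+\tilde O(1/n)$.

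Next, $(R-S_L)(Q(\rho))=\langle N(\rho),Q(\rho)\rangle$ and $S_L(Q(\rho))=S_L(x)\ge\frac14$. The functions $R$ and $S_L$ are $O(1)$-Lipschitz, and $\lambda^k\le2/p$. Therefore $|\lambda^k-1|=O(E+|\langle N(\rho),Q(\rho)\rangle|)$. This proves (12).

For (13), note that $\operatorname{prox}(\gamma Q(\rho')+z(\rho'))=\gamma Q(\rho')$. By nonexpansiveness,

$$\|h^k/\gamma-Q(\rho')\|\le2\Lambda\|y^k-\gamma Q(\rho')-z(\rho')\|.$$

The vector $g^{k+1}$ is a point nearest to $h^k/\gamma$ on the sphere of radius $\|g^0\|$. This sphere contains $Q(\rho')$, so the normalization at most doubles the distance. ∎

Write $\xi=\xi(r)$. While the correlation is small, the iterates follow the order of the vector $v$ in the next lemma. The noise $\xi$ has to be included, because at first it is as large as the signal.

**Lemma 8.** *Let $n^{-1/2}\le m\le1$ and $0\le\tau\le\log n$, and let $\rho$ be a rank vector ordered like*

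$$v=r+(m-n^{-1/2})\,bD(r)-\tau\xi.$$

*Then w.o.p. $\rho=v+O_K(m^{4/3})$ and $N(\rho)=-\theta m\,bD(r)+\xi+O_K(m^{4/3})$.*

*Proof.* Put $\ell=n^{-1/2}\log^3n$ and $W=Km+\ell$. W.o.p. $\|\tau\xi\|_\infty\le\ell$, and so $\|v-r\|_\infty\le W$. Since $m\ge n^{-1/2}$, each of the quantities

$$\tilde O(n^{-7/10}),\qquad mW^{2/5},\qquad W^{3/2},\qquad\tilde O\big(\sqrt{W/n}\big)\tag{14}$$

is $O_K(m^{4/3})$.

*Step 1: the noise hardly changes the distribution in a block.* We claim that w.o.p., for all $|t|\le1-2\ell$,

$$\tfrac1n\#\{j\in B_\pm:r_j-\tau\xi_j\le t\}=M_\pm(t)+\tilde O(n^{-7/10}).\tag{15}$$

By monotonicity and a union bound over a grid of mesh $1/n$, it suffices to treat a fixed $t$ with $|t|\le1-\ell$. We consider $B_+$, the other case being the same.

Only vertices in $I=\{j:|r_j-t|\le\ell\}$ can cross $t$, and $|I|=\tilde O(\sqrt n)$. For $j\in I\cap B_+$ put

$$\xi'_j=\frac1n\sum_{l\notin I}e_{jl}\operatorname{sign}(t-r_l).$$

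These variables are independent, identically distributed and centered. The difference $\xi_j-\xi_j'$ involves only $|I|$ edges, so w.o.p. $\tau|\xi_j-\xi_j'|\le\ell'$ for some $\ell'=\tilde O(n^{-3/4})$. The count in (15) therefore lies between the two counts

$$\#\{j\in B_+:r_j<t-\ell\}+\#\{j\in I\cap B_+:r_j\le t'+\tau\xi'_j\},\qquad t'\in\{t-\ell',\,t+\ell'\}.$$

Each of these is w.o.p. within $\tilde O(n^{1/4})$ of its mean. To compute the mean, we may replace all $\xi_j'$ by a single copy $\xi'$. Since $\ell'+\tau|\xi'|\le\ell$ w.o.p., the mean is $n\,\mathbb E M_+(t'+\tau\xi')+o(1)$. By (9), (10) and $\mathbb E\xi'=0$, this equals $nM_+(t)+O(n\ell'+K\sqrt n\,\ell^{2/5})$, which proves (15).

*Step 2: adding the signal.* Let $m'=m-n^{-1/2}$ and $\delta=KmW^{2/5}$. For $j\in B_\pm$,

$$r_j-\tau\xi_j\le t\mp m'D(t)-\delta\ \Longrightarrow\ v_j\le t\ \Longrightarrow\ r_j-\tau\xi_j\le t\mp m'D(t)+\delta.$$

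This follows from (10) if $|r_j-t|\le W$, and from the bounds $|m'D|\le Km$ and $|\tau\xi_j|\le\ell$ otherwise. With (9), (10) and (15) we obtain

$$\tfrac1n\#\{j\in B_\pm:v_j\le t\}=\tfrac14\big(1+t\mp mD(t)\big)+O_K(m^{4/3})\tag{16}$$

for $|t|\le1-K_1W$, where $K_1$ depends only on $K$.

Call $i$ *inner* if $|r_i|\le1-(K_1+2)W$. For inner $i$, (16) shows that only a fraction $O_K(m^{4/3})$ of the $v_j$ lie within $\tilde O(1/n)$ of $v_i$. In particular, ties are negligible. Adding and subtracting the two equations (16) at $t=v_i$, and using (10), gives

$$\rho_i=v_i+O_K(m^{4/3}),\qquad\frac1n\sum_jb_j\operatorname{sign}(\rho_i-\rho_j)=-mD(r_i)+O_K(m^{4/3}).$$

*Step 3: the noise in the new order.* Only vertices $j$ with $|r_j-r_i|\le2W$ contribute to $\xi(\rho)_i-\xi_i$. For $j\ne i$, let $v_j^{(i)}$ be $v_j$ computed with $e_{ij}$ replaced by $0$. These numbers are jointly independent of row $i$ of $(e_{ij})$, and $v^{(i)}_j=v_j+\tilde O(1/n)$. As $t$ varies, the signs of the $t-v_j^{(i)}$ form at most $2n$ patterns. By Hoeffding's inequality, w.o.p.

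$$\sup_t\Big|\frac1n\sum_{j\ne i:\ |r_j-r_i|\le2W}e_{ij}\big(\operatorname{sign}(t-v_j^{(i)})-\operatorname{sign}(r_i-r_j)\big)\Big|=\tilde O\big(\sqrt{W/n}\big).$$

For inner $i$, Step 2 shows that $\operatorname{sign}(v_i-v_j^{(i)})=\operatorname{sign}(\rho_i-\rho_j)$ for all but a fraction $O_K(m^{4/3})$ of the $j$. Hence $\xi(\rho)_i=\xi_i+O_K(m^{4/3})$. By (11), both claims hold in all inner coordinates.

*Step 4: the remaining coordinates.* These form a fraction $O_K(W)$. For each $i$, only $O(Wn)$ of the signs $\operatorname{sign}(\rho_i-\rho_j)$ differ from $\operatorname{sign}(r_i-r_j)$. So both errors are $O_K(W)$ in each such coordinate, and they contribute $O_K(W^{3/2})$ to the norms. ∎

Once the signal exceeds the noise, it is enough to shift the two blocks against each other. For $0<\mu\le1$, let $\rho_\mu$ be the rank vector ordered like $r+\mu b$, with ties broken in favor of $B$.

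**Lemma 9.** *For each $\mu$ we have $\rho_\mu=r+\mu b+O(\mu^{3/2})+\tilde O(n^{-1/2})$, and w.o.p. $z(\rho_\mu)=\kappa\rho_\mu+\theta r+\tilde O(n^{-1/2})$.*

*Proof.* Vertex $i$ passes exactly those vertices of the other block whose entries of $r$ lie in an adjacent interval of length $2\mu$. By (9), $(\rho_\mu-r)_i=\mu b_i+\tilde O(n^{-1/2})$ if $|r_i|\le1-2\mu$. On the remaining fraction $O(\mu)$ of the vertices, the error is at most $\mu+\tilde O(n^{-1/2})$.

For the second claim write $a_{ij}=\kappa+\theta(1+b_ib_j)+e_{ij}$. The order inside each block is unchanged, so

$$z(\rho_\mu)=\kappa\rho_\mu+\theta\big(r-n^{-1/2}bD(r)\big)+\xi(\rho_\mu).$$

As $\rho_\mu$ does not depend on the graph, $\xi(\rho_\mu)=\tilde O(n^{-1/2})$ w.o.p. ∎

### 4.3 Growth of the correlation and exact recovery

**Proposition 3.** *For a start satisfying (7) and (10), w.o.p. the event $\mathcal E$ implies the following. There is a $k_2\le\log n/\log(1/c)$ such that $\lambda^{k_2+1}\le\frac18$ for every choice of subgradients.*

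*Proof.* *First phase.* Let $k_1$ be the last index with $m_k\le\Lambda^{-6}$. It exists because $\Lambda\le2n^{1/20}$, and $m_{k_1}>\Lambda^{-7}=\Omega(n^{-7/20})$. For $k\le k_1$ apply Lemma 8 with $m=m_k$ and $\tau=k/(1+\gamma)$, and call the resulting vectors $v^k$ and $\rho^k$. Then $\rho^0=r$, and the definition of $\Lambda$ gives

$$(1+\gamma)(v^{k+1}-v^k)=\theta m_{k+1}bD(r)-\xi.$$

By Lemma 8, $(1+\gamma)(\rho^{k+1}-\rho^k)+N(\rho^{k+1})=O_K(m_{k+1}^{4/3})$. By (7), the difference $Q(\rho^{k+1})-Q(\rho^k)$ equals $\rho^{k+1}-\rho^k$ up to $\tilde O(\sqrt{m_{k+1}/n})$. With (14) we obtain

$$\gamma Q(\rho^{k+1})+z(\rho^{k+1})=\gamma Q(\rho^k)+\rho^k+O_K(m_{k+1}^{4/3}).\tag{17}$$

To bound the inner product in (12), put $P_t=\{r>t\}$. On $\mathcal E$,

$$\langle\xi,r\rangle=\int_{-1}^1e(P_t,\overline{P_t})\,dt=O(\eta^2),\qquad\langle bD(r),r\rangle=\sqrt n\int_{-1}^1d(P_t)^2\,dt=O(n^{-0.46}).$$

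Both $N(\rho^k)$ and $Q(\rho^k)-r$ have norm $O_K(m_k)+\tilde O(n^{-1/2})$. With Lemma 8 it follows that $\langle N(\rho^k),Q(\rho^k)\rangle=O_K(m_k^{4/3})$.

Let $E_k=\|g^k-Q(\rho^k)\|$. Lemma 7 and (17) give

$$E_0=0,\qquad E_{k+1}\le C_1\Lambda\big(E_k+K_2m_{k+1}^{4/3}\big),$$

where $C_1$ depends only on $p$, and $K_2$ only on $p$ and $K$. If $\Lambda^{1/3}\ge2C_1$, induction yields $E_k\le2C_1K_2\Lambda m_k^{4/3}$. In particular, $E_{k_1}\le2C_1K_2m_{k_1}/\Lambda$. For large $\Lambda$, we conclude from (7), (10) and Lemma 8 that

$$\|g^{k_1}-r-\mu_{k_1}b\|\le2\varepsilon\mu_{k_1}.\tag{18}$$

*Second phase.* Let $k_2$ be the last index with $\mu_k\le\varepsilon^2$. Then $k_1\le k_2\le k_1+6$. Since $\Lambda\ge1/(4c)\ge c^{-1/2}$, also $k_2\le\log n/\log(1/c)$.

For $k_1\le k\le k_2$ put $\varepsilon_k=\|g^k-r-\mu_kb\|/\mu_k$. In this range, $\mu_k^{3/2}$ and all terms $\tilde O(n^{-1/2})$ are at most $\varepsilon\mu_k$, so the constants below do not depend on $K$.

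By Lemma 9, both $\rho_{\mu_k}$ and $Q(\rho_{\mu_k})$ equal $r+\mu_kb+O(\varepsilon\mu_k)$, and $N(\rho_{\mu_k})=-\theta\mu_kb+O(\varepsilon\mu_k)$. Since $\langle b,r\rangle=\int_{-1}^1d(P_t)\,dt=O(\eta)$, the inner product in (12) is $O(\varepsilon\mu_k)$. Hence

$$y^k=(1+\gamma)(r+\mu_kb)+O\big((\varepsilon_k+\varepsilon)\mu_k\big).\tag{19}$$

For $k<k_2$, Lemma 9 and the identity $(\gamma+\kappa)\mu_{k+1}=(1+\gamma)\mu_k$ give

$$\gamma Q(\rho_{\mu_{k+1}})+z(\rho_{\mu_{k+1}})=(\gamma+\kappa)\rho_{\mu_{k+1}}+\theta r+\tilde O(n^{-1/2})=(1+\gamma)(r+\mu_kb)+O(\varepsilon\mu_k).$$

By (13), $\varepsilon_{k+1}=O(\varepsilon_k+\varepsilon)$. There are at most six such steps, so (18) implies $\varepsilon_{k_2}=O(\varepsilon)$.

*The separating step.* Write $\mu=\mu_{k_2}$. By (8), $\Lambda\mu\ge1/\varepsilon$, so $\kappa\le\gamma\le2/\Lambda\le2\varepsilon\mu$. Thus (19) becomes

$$y^{k_2}=r+\mu b+O(\varepsilon\mu).$$

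The rank vector $\rho_1$ puts all of $B$ above $\overline B$. Hence $z(\rho_1)\in\partial R(b)$, that is, $\operatorname{prox}(\mu b+z(\rho_1))=\mu b$. By Lemma 9, $z(\rho_1)=r+O(\varepsilon\mu)$. Nonexpansiveness gives $h^{k_2}/\mu=b+O(\varepsilon)$, and therefore

$$\lambda^{k_2+1}\le\operatorname{RCut}(B)+O(\varepsilon)\le\tfrac18$$

if $\varepsilon$ and $c_*$ are small. ∎

*Proof of part 3 of Theorem 1.* Assume $\mathcal E$ and $c_*\le1/20$. For $Z\in\{B,\overline B\}$, (1) and (5) give $\phi_Z\ge(1+\theta)/4-2\eta$, and $\psi_Z\le\kappa/2+\eta$. So $\phi_Z-2\psi_Z\ge\frac38$.

Put $\omega_k=c\max\{\operatorname{osc}_Bf^k,\operatorname{osc}_{\overline B}f^k\}$. Then $\operatorname{osc}_Zy^k\le\lambda^k(\omega_k+2)$, and (3) with $u=f^k$ gives $\|h^k\|\ge\lambda^kc$. By Lemma 2,

$$\omega_{k+1}\le\max\Big\{0,\ \omega_k+2-\frac3{8\lambda^k}\Big\}.\tag{20}$$

In the situation of Proposition 3 we have $\omega_0\le1$, hence $\omega_{k_2+1}\le2k_2+3$. From then on $\lambda^k\le\frac18$, so $\omega_{k+1}\le\max\{0,\omega_k-1\}$. For $k\ge3k_2+4$ the iterate is constant on both blocks, which means $f^k=\pm b$.

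The start satisfies (7) and (10) with probability at least $2\pi_*-o(1)$. The joint probability that it does so and some run fails is $o(1)$. By Markov's inequality, with probability $1-o(1)$ the graph has success probability at least $\pi_*$.

Finally, the centered and normalized indicator of an optimal partition minimizes $F$. It is therefore a fixed point of (2), with $\lambda\le\kappa+4\eta\le\frac18$. By (20) it is constant on both blocks, so $(B,\overline B)$ is the unique optimal partition. ∎

## 5 Comparison with the Numerical Evidence

### 5.1 Effect of the two choices

In [15] the proximal term was varied for the ratio Cheeger cut, and the two extensions of the ratio cut were compared without a proximal term. In our model, all of these settings miss the planted partition from a random start, by Remark 1 and parts 1 and 2 of Theorem 1. The gain appears when the Lovász extension of the ratio cut is combined with the proximal term.

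The scale of that term matters. With the unnormalized functions $\sum_{i<j}|u_i-u_j|$ and $\|u\|_2^2$ of [15], our parameter $c$ corresponds to the proximal weight $\frac c2n^{3/2}\lambda^k$. A weight equal to a fixed multiple of $\lambda^k$ therefore falls under the lower bound of part 2.

Part 3 allows the subgradient $s(f^k)$. The methods in parts 2 and 3 then have the same objective, subgradients and initial distribution, and by [15, Lemma 5] the same stopping points. So that lemma cannot be extended to the quality of the output, even if polynomially many restarts are allowed.

### 5.2 Limits of the analysis

The results are asymptotic and concern dense graphs and exact solutions of the inner problem. We have not optimized the exponents, and the constant $\pi_*$ given by the proof is small. The lower bounds concern random starts only, as the instances themselves are easy for spectral methods [17]. Part 2 uses the symmetric subgradient $s(f^k)$ and makes no claim about other ways of breaking ties. For the Lovász extension, the ranges $1/n<c<\kappa$ and $c>c_*$ remain open.
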